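# Tight Complexity of Proximal Bi-level Optimization for Every Momentum Parameter and Inner-Loop Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum-based bi-level algorithms carry the lower-level iterate from one outer iteration to the next but discard its velocity. Their theory requires a tuned momentum parameter $\eta$ and a long inner loop, yet proximal BiO-AIDm was tested with $\eta=1$ and five inner steps. In this work, we determine the worst-case complexity of this algorithm, up to absolute constants, for every $\eta\in[0,1]$ and every inner-loop length $T$. The regularizer may be nonconvex and nonsmooth. The complexity is a sum of three terms, one of which comes from a resonance between the inner and outer loops. For $\eta=1$, the best complexity is $\Theta(\kappa^{18/5}\epsilon^{-2})$, attained at $T\asymp\kappa^{2/5}$, although the same loop solves a fixed lower-level problem fastest at $T\asymp\kappa^{1/3}$. The upper bound rests on a potential function that is logarithmic in the lower-level optimality gap. The lower bound rests on periodic orbits that exist once the stepsize exceeds ours by a constant factor. Tuning $\eta$, or randomizing $T$ with $\eta=1$, gives the complexity $\mathcal O(\kappa^{7/2}\epsilon^{-2})$ with no logarithmic factor.

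## 1 Introduction

Hyperparameter tuning, meta-learning and data cleaning all judge a parameter by the performance of a second model trained with it. With a regularizer on the first parameter, these tasks take the form

$$\min_{x\in\mathbb R^d} f(x,y^*(x))+h(x),\qquad\text{where}\quad y^*(x)=\arg\min_{y\in\mathbb R^p}g(x,y).\tag{P}$$

A standard approach approximates $y^*(x)$ by a warm-started inner loop and then estimates the upper-level gradient by approximate implicit differentiation (AID). Chen, Kailkhura and Zhou (2022) proposed proximal BiO-AIDm, whose inner loop takes $T$ Nesterov steps with momentum parameter $\eta$. For a lower-level condition number $\kappa$, they obtain the complexity $\mathcal O(\kappa^{3.5}(\ln\kappa)\epsilon^{-2})$ with $\eta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $T$ of order $\sqrt\kappa\ln\kappa$.

However, their experiment uses $\eta=1$ and $T=5$, and this regime behaves differently. First, a short loop does not reduce the lower-level error by a constant factor, which their potential function requires. Second, at $\eta=1$ the momentum has no friction, so a long loop can overshoot the minimizer and end almost as far away as it began. Third, the outer update can feed this oscillation. **This work asks how the complexity of the algorithm depends on $\eta$ and $T$, and whether it is accelerated at all when $\eta=1$.**

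### 1.1 Our Contributions

Write $\gamma=1-\eta$. We prove that, with the best outer stepsize and for small $\epsilon$, the worst-case number of inner steps needed to find an $\epsilon$-critical point is of order

$$\Big[\kappa^3T+\kappa^4\Big(\gamma+\frac1T\Big)+\frac{\kappa^2}{(\kappa^{-1}+T^{-2})(\gamma+\kappa^{-1}+T^{-2})}\Big]\epsilon^{-2}.\tag{1}$$

The constants in both directions are uniform over $\eta\in[0,1]$ and $T\ge1$. The three terms come from the curvature of the upper-level objective, the lag of the inner loop in flat directions, and resonance.

Mistuning the momentum has an asymmetric cost. With the best $T$, the tuned value gives $\kappa^{3.5}$, the value $\eta=0$ gives $\kappa^4$, and the value $\eta=1$ gives $\kappa^{3.6}$.

The contraction rate of the inner loop does not determine (1). We compute that rate as well, and at $\eta=1$ the loop length that optimizes it gives only $\kappa^{11/3}$. To reach (1), we compare the decrease of $g$ with the squared distance to $y^*(x)$. This comparison weakens when the error is large, and we compensate with the potential function

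$$H(x,y)=f(x,y^*(x))+h(x)+w\ln\Big(1+\frac{g(x,y)-g(x,y^*(x))}{\mu^2w}\Big),$$

where $\mu$ is the strong convexity constant and $w$ is an explicit weight.

We also show that a random loop length removes the third term of (1). Finally, the upper bound survives when the AID linear system is solved with only $T$ Hessian-vector products per iteration.

### 1.2 Related Work

**Bi-level Optimization Algorithms.** Ghadimi and Wang (2018) gave non-asymptotic guarantees for AID, and Ji et al. (2021) obtained $\mathcal O(\kappa^4\epsilon^{-2})$ with warm starts. Arbel and Mairal (2022), Ji et al. (2022) and Zhou et al. (2026) study warm starts and loop lengths for gradient descent inner loops. The preprint arXiv:2612.27908 obtains sharp $\kappa^4$ scaling and tight stepsizes for a single-loop Hessian-free method.

The best upper bound we know under the assumptions below is $\widetilde{\mathcal O}(\kappa^{7/2}\epsilon^{-2})$ (Chen, Kailkhura and Zhou, 2022; L. Chen et al., 2025). Oracle lower bounds of order $\kappa^{3/2}\epsilon^{-2}$ and $\kappa^{5/2}\epsilon^{-2}$ are due to Ji (2025) and L. Chen et al. (2025). Our lower bounds concern one family of algorithms and are not oracle lower bounds.

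**Restarted and Frictionless Momentum.** Restarting is a classical device for accelerated methods (O'Donoghue and Candès, 2015). Teel et al. (2019) combine frictionless dynamics with velocity resets, and Topollai et al. (2026) analyze periodic resets mode by mode in a linear model. Resonance at a fixed trajectory length, and its cure by randomization, are known from Hamiltonian Monte Carlo (Mackenzie, 1989). Fu and Wibisono (2025) use random lengths to accelerate optimization. These works treat a fixed objective, whereas in (P) the objective moves in response to the solver's error.

**Potential Function Techniques.** We use an energy inequality in the spirit of Jin et al. (2018) and a discrete form of the virial identity of mechanics. Controlling the gradient at an averaged iterate through a Lipschitz Hessian follows Li and Lin (2023) and Marumo and Takeda (2024). Potentials that are linear in an inner optimality gap are standard in minimax optimization (Yang et al., 2020).

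## 2 Problem Formulation and Preliminaries

Let $\Phi(x)=f(x,y^*(x))$ and $F=\Phi+h$. We use the assumptions of Chen, Kailkhura and Zhou (2022). Neither $\Phi$ nor $h$ needs to be convex.

**Assumption 1.** The function $g(x,\cdot)$ is $\mu$-strongly convex for every $x$. The function $h$ is proper and lower semicontinuous. The function $F$ is bounded below and has bounded sub-level sets.

**Assumption 2.** Jointly in $(x,y)$, the function $f$ is $M$-Lipschitz, $\nabla f$ and $\nabla g$ are $L$-Lipschitz, $\nabla_x\nabla_yg$ is $\tau$-Lipschitz, and $\nabla_y^2g$ is $\rho$-Lipschitz.

As usual, $L,M,\tau,\rho$ stay fixed while $\kappa=L/\mu$ grows. We take
$$L=\tfrac12,\qquad M=\tau=\rho=1,\qquad \mu=\tfrac1{2\kappa}.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute positive constants, and $c,C$ denote such constants. They do not depend on $\kappa,\eta,T,\epsilon$ or the dimensions.

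A point $x$ is *$\epsilon$-critical* if $\operatorname{dist}(0,\partial F(x))\le\epsilon$, where $\partial$ is the limiting subdifferential. For convex $h$, this also bounds the norm of the proximal gradient mapping by $\epsilon$. An *admissible instance* is a problem satisfying Assumptions 1 and 2, together with an initialization such that $F(x_0)-\inf F\le1$ and $\|y_0-y^*(x_0)\|\le1$.

## 3 Proximal Bi-level Optimization with Arbitrary Momentum

The AID scheme uses the mappings
$$v(x,y)=[\nabla_y^2g(x,y)]^{-1}\nabla_yf(x,y),\qquad \widehat\nabla(x,y)=\nabla_xf(x,y)-\nabla_x\nabla_yg(x,y)\,v(x,y).$$
It is standard that $y^*$ is $\kappa$-Lipschitz and $\nabla\Phi(x)=\widehat\nabla(x,y^*(x))$ (Ghadimi and Wang, 2018).

> **Algorithm 1 (proximal BiO-AIDm).** For $k=0,1,\dots$:
> 1. Set $y^0=u_0=y_k$.
> 2. For $t=1,\dots,T$, set $u_t=y^{t-1}-\alpha\nabla_yg(x_k,y^{t-1})$ and $y^t=u_t+\eta(u_t-u_{t-1})$.
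> 3. Set $y_{k+1}=y^T=:y^T(x_k,y_k)$.
> 4. Choose $x_{k+1}\in\operatorname{prox}_{\beta h}\big(x_k-\beta\widehat\nabla(x_k,y_{k+1})\big)$.

We fix $\alpha=\frac1{2L}=1$. This is the usual rule applied with the smoothness bound $2L$. Some margin is necessary to cover all $(\eta,T)$: for $\alpha=1/L$ and $\eta=T=1$, the loop is gradient descent with stepsize $2/L$, which need not converge. As in the original analysis, $v$ is computed exactly. Theorem 4 removes this assumption from the upper bound.

**Lemma 1.** *The mappings $v$ and $\widehat\nabla$ are bounded by $\mu^{-1}$ and are $2\mu^{-2}$-Lipschitz. Hence $\nabla\Phi$ and $v(\cdot,y^*(\cdot))$ are $2\mu^{-3}$-Lipschitz, and*
$$\|\widehat\nabla(x,y)-\nabla\Phi(x)\|\le2\mu^{-2}\min\{\|y-y^*(x)\|,\mu\}.$$

In particular, $\Phi$ is Lipschitz and $h\ge\inf F-\Phi$, so the proximal step is well defined.

Our results are expressed through the following quantities:
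$$a=\gamma+T^{-1},\qquad b=\gamma+\mu+T^{-2},$$
$$r=\min\Big\{1,\frac{\mu T}a,Tb\Big\},\qquad \nu=\min\Big\{\mu,\frac{\mu^2T}a,(\mu+T^{-2})Tb\Big\},\qquad w=\frac\nu r,\qquad\beta_\star=\mu^2\nu.$$
Note that $T/\beta_\star$ has the order of the bracket in (1).

## 4 Global Convergence and Complexity of Proximal BiO-AIDm

We first describe what one inner loop achieves. Let $E(x,y)=g(x,y)-g(x,y^*(x))$ be the lower-level gap.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $\eta\in[0,1]$ and $T\ge1$. For any $(x,y)$, put $E=E(x,y)$, $D=g(x,y)-g(x,y^T(x,y))$ and $e=\|y^T(x,y)-y^*(x)\|$. Then*

1. $D\gtrsim rE$;
2. $D\,\big(1+\frac E{\mu^2w}\big)\gtrsim\nu e^2$.

Item 1 uses only smoothness and strong convexity, and it is sharp on quadratics (Appendix E). Thus, as a solver for a fixed problem, the restarted loop needs $\Theta(T/r)$ gradients to halve the gap in the worst case. For $\eta=1$, this is $\Theta(T+\kappa/T+\min\{T^2,\kappa\})$, with minimum $\Theta(\kappa^{2/3})$ at $T\asymp\kappa^{1/3}$.

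Item 1 and strong convexity give only $D\gtrsim\mu re^2$. Item 2 improves this because the resonant directions have curvature at least of order $T^{-2}$, which can far exceed $\mu$. The improvement fades for large gaps. However, the AID error in Lemma 1 saturates, and the next result balances these two effects.

**Proposition 2.** *Under the same conditions, define*
$$H(x,y)=F(x)+\Psi(E(x,y)),\qquad \Psi(E)=w\ln\Big(1+\frac E{\mu^2w}\Big).$$
*There is an absolute constant $c_0\in(0,\frac12]$ such that, for $\beta\le c_0\beta_\star$ and all $k\ge0$,*
$$H(x_{k+1},y_{k+1})\le H(x_k,y_k)-\frac1{4\beta}\|x_{k+1}-x_k\|^2-\beta\|\widehat\nabla(x_k,y_{k+1})-\nabla\Phi(x_k)\|^2.$$

So Algorithm 1 is a descent method for every momentum parameter and loop length. This yields the following guarantee.

**Theorem 1.** *Under the conditions of Proposition 2, the sequence $\{x_k\}$ is bounded and all its limit points are critical points of $F$. Moreover,*
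$$\frac1K\sum_{k=1}^K\operatorname{dist}(0,\partial F(x_k))^2\lesssim\frac{F(x_0)-\inf F+\ln(2+\|y_0-y^*(x_0)\|)}{\beta K}.\tag{2}$$

## 5 Matching Lower Bounds

The stepsize restriction in Theorem 1 is necessary, even in low dimension and with a convex regularizer.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge4$, $\eta\in[0,1]$ and $T\ge1$.*

1. *There is $\epsilon_0=\epsilon_0(\kappa,\eta,T)\in(0,\frac12)$ such that, for every $\beta\ge C_0\beta_\star$, some admissible instance with $d\le2$, $p\le5$ and convex $h$ makes Algorithm 1 periodic, with no $\epsilon_0$-critical iterate.*
2. *For every $\beta>0$ and $\epsilon\le\frac12$, some admissible instance requires at least $1/(4\beta\epsilon^2)$ outer iterations to reach an $\epsilon$-critical point.*

For a given $\beta$, consider the supremum over admissible instances of the number $KT$ of inner steps taken to reach an $\epsilon$-critical iterate. Let $N(\epsilon)$ be the infimum of this quantity over $\beta>0$.

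**Corollary 1.** *For $\kappa\ge4$ and $\epsilon\le\epsilon_0(\kappa,\eta,T)$, the complexity $N(\epsilon)$ is within absolute constant factors of (1). Minimizing (1) over $T$ gives the following orders.*

| Momentum, $\gamma=1-\eta$ | An optimal $T$ | $\epsilon^2N(\epsilon)$ |
|---|---|---|
| $0\le\gamma\le\kappa^{-4/5}$ | $\kappa^{2/5}$ | $\kappa^{18/5}$ |
| $\kappa^{-4/5}\le\gamma\le\kappa^{-1/2}$ | $(\gamma\kappa^2)^{1/3}$ | $\kappa^{10/3}\gamma^{-1/3}$ |
| $\kappa^{-1/2}\le\gamma\le1$ | $\kappa^{1/2}$ | $\kappa^4\gamma$ |

The order $\kappa^{7/2}$ is attained exactly when $T\asymp\sqrt\kappa$ and $\gamma\asymp\kappa^{-1/2}$. With tuned momentum and $T\asymp\sqrt\kappa\ln\kappa$, the logarithm in the earlier bound is a real cost, and shortening the loop removes it. With $\eta=1$, that same loop length gives $\kappa^4$, so all acceleration is lost.

## 6 Random Loop Lengths and Inexact Linear Systems

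The resonance requires the loop to stop near a turning point of an oscillation every time. A random length prevents this.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and draw the inner-loop lengths independently and uniformly from $\{1,\dots,T\}$. If $\beta\le c\mu^3\min\{1,\mu T/a\}$ for a small absolute constant $c$, then (2) holds in expectation. With the largest such $\beta$, the complexity on admissible instances is*
$$\mathcal O\big([\kappa^3T+\kappa^4(\gamma+T^{-1})]\epsilon^{-2}\big).$$
*For $\eta=1$ and $T=\lceil\sqrt\kappa\rceil$, this is $\mathcal O(\kappa^{7/2}\epsilon^{-2})$.*

Next, we account for the linear system. Let $Q$ be the Fejér polynomial of degree $T$, and define $U$ from it:
$$Q(\sin^2\theta)=\Big(\frac{\sin((T+1)\theta)}{(T+1)\sin\theta}\Big)^2,\qquad U(\lambda)=\frac{1-Q(\lambda)}\lambda.$$
Let $\Pi$ be the projection onto the ball of radius $1/\mu$, and put $A_k=\nabla_y^2g(x_k,y_{k+1})$. Starting from $v_0=0$, replace $v(x_k,y_{k+1})$ in Algorithm 1 by
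$$v_{k+1}=\Pi\big(v_k-U(A_k)[A_kv_k-\nabla_yf(x_k,y_{k+1})]\big).\tag{3}$$
This costs $T$ Hessian-vector products.

**Theorem 4.** *Let Assumptions 1 and 2 hold. With the update (3) and $\beta\le c\beta_\star$ for a small absolute constant $c$, the bound (2) remains valid. Hence, for $\beta=c\beta_\star$, the total number of gradient, Hessian-vector, Jacobian-vector and proximal evaluations on admissible instances is at most a constant multiple of (1).*

## 7 Conclusion

We determined the complexity of proximal BiO-AIDm for all momentum parameters and loop lengths. The frictionless choice $\eta=1$ converges, and with the right loop length it loses only a factor $\kappa^{1/10}$ against optimal tuning. That loss is caused by resonance and disappears under randomization. The results also show that the fastest lower-level solver need not be the best inner loop. Our lower bound holds for sufficiently small $\epsilon$, and we have not quantified $\epsilon_0$. It would be interesting to do so, and to learn whether gradient noise suppresses the resonance or excites it.

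# Supplementary Materials

## A Proof of Lemma 1

Recall that $\mu\le\frac12$ and $\|\nabla_x\nabla_yg\|\le\frac12$. Hence $\|v\|\le\mu^{-1}$ and $\|\widehat\nabla\|\le1+\frac1{2\mu}\le\mu^{-1}$.

The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ shows that $v$ has Lipschitz constant at most $\mu^{-2}+\frac1{2\mu}\le2\mu^{-2}$. That of $\widehat\nabla$ is then at most $\frac12+\mu^{-1}+\mu^{-2}\le2\mu^{-2}$. Finally, $x\mapsto(x,y^*(x))$ has Lipschitz constant at most $1+\kappa\le\mu^{-1}$. ∎

## B Proof of Proposition 1

Fix $x$, drop it from the notation, and translate so that $y^*=0$ and $g(0)=0$. For $0\le t\le T$, put
$$G_t=\nabla g(y^t),\qquad u_{t+1}=y^t-G_t,\qquad m_t=u_{t+1}-u_t.$$
With $m_{-1}=0$, the loop reads
$$m_t=\eta m_{t-1}-G_t,\qquad y^{t+1}-y^t=\eta m_t-G_t.\tag{4}$$

**Step 1: energy inequality.** Since $g$ is convex and $\frac12$-smooth, the quantity $g(y)-g(y')-\langle\nabla g(y'),y-y'\rangle$ is at least $\|\nabla g(y)-\nabla g(y')\|^2$ (Nesterov, 2004, Theorem 2.1.5). It is also at least $\frac\mu2\|y-y'\|^2$. Average these bounds with weights $\frac34$ and $\frac14$, at $y=y^t$ and $y'=y^{t+1}$. By (4),
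$$\langle G_{t+1},y^t-y^{t+1}\rangle+\tfrac12\|G_{t+1}-G_t\|^2=\tfrac12\|G_t\|^2+\tfrac12\|m_{t+1}\|^2-\tfrac{\eta^2}2\|m_t\|^2.$$
Since $1-\eta^2\ge\gamma$, the energy $\mathcal E_t=g(y^t)+\frac12\|m_t\|^2$ satisfies
$$\mathcal E_t-\mathcal E_{t+1}\ge\tfrac12\|G_t\|^2+\tfrac\gamma2\|m_t\|^2+\tfrac14\|G_{t+1}-G_t\|^2+\tfrac\mu8\|y^{t+1}-y^t\|^2.$$
Summing and using $m_0=-G_0$, we obtain
$$D\ge\tfrac12\|m_T\|^2+\tfrac12\sum_{t=1}^{T-1}\|G_t\|^2+\sum_{t=0}^{T-1}\Big(\tfrac\gamma2\|m_t\|^2+\tfrac14\|G_{t+1}-G_t\|^2+\tfrac\mu8\|y^{t+1}-y^t\|^2\Big).\tag{5}$$
This holds for every horizon. Together with $\|\nabla g\|^2\le g$, it gives, for $0\le t\le T$,
$$g(u_{t+1})\le g(y^t)\le E,\qquad\|G_t\|^2\le E,\qquad\|m_t\|^2\le2E.\tag{6}$$

**Step 2: consequences of (5).** We claim that
$$\sum_{t=0}^T\|G_t\|^2\lesssim D,\qquad \|m_T\|+\gamma\sum_{t<T}\|m_t\|\lesssim\sqrt{aTD},\qquad\sum_{t=0}^T\|m_t\|^2\lesssim\frac Db.\tag{7}$$
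For $T\ge2$, the gradient differences in (5) control the missing terms $G_0$ and $G_T$. For $T=1$, use $(1+\eta)G_0=-m_1-(G_1-G_0)$. This proves the first bound. The second follows from Cauchy–Schwarz and $aT=1+\gamma T$.

For the third, we treat the three summands of $b$ in turn.

- Inequality (5) directly gives $\gamma\sum\|m_t\|^2\lesssim D$.
- The identity $m_t=(y^{t+1}-y^t)+G_t+\gamma m_t$, for $t<T$, gives $\mu\sum\|m_t\|^2\lesssim D$.
- Iterating $m_{t-1}=m_t+G_t+\gamma m_{t-1}$ gives $\|m_t\|\le\|m_T\|+\sum_j\|G_j\|+\gamma\sum_{j<T}\|m_j\|\lesssim\sqrt{TD}$. Hence $T^{-2}\sum\|m_t\|^2\lesssim D$.

**Step 3: proof of item 1.** Substitute $y^t=u_{t+1}+G_t$ and $G_t=\eta m_{t-1}-m_t$, and sum by parts:
$$\sum_{t=0}^T\langle G_t,y^t\rangle=\sum_{t=0}^T\|G_t\|^2+\eta\sum_{t<T}\langle m_t,m_{t+1}\rangle-\gamma\sum_{t<T}\langle m_t,u_{t+1}\rangle-\langle m_T,u_{T+1}\rangle.$$
Convexity and $\mathcal E_t\ge\mathcal E_T$ give $\langle G_t,y^t\rangle\ge g(y^t)\ge E-D-\frac12\|m_t\|^2$. By (6), $\|u_{t+1}\|^2\le2E/\mu$. Hence
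$$T(E-D)\lesssim D+\sum_{t=0}^T\|m_t\|^2+\sqrt{(1+\gamma T)ED/\mu}.\tag{8}$$
If $D\ge E/2$, item 1 holds. Otherwise, (7) and $b\le3$ give $TE\lesssim D/b+\sqrt{aTED/\mu}$. Then either $D\gtrsim TbE$ or $D\gtrsim(\mu T/a)E$, as required.

**Step 4: proof of item 2.** By (6), $e^2\le2E/\mu$. So item 2 follows from item 1 when $\nu\le2\mu r$.

Suppose that $\nu>2\mu r$. Comparing the definitions of $r$ and $\nu$, we must have $r=Tb$ and $\mu<T^{-2}$. Therefore
$$\nu\le2b/T,\qquad w\le2T^{-2}.$$
Let $\ell=\sum_{t<T}\|y^{t+1}-y^t\|$. Combining (4) with (7) and with (6), respectively, gives
$$\ell^2\lesssim TD/b\lesssim D/\nu,\qquad\ell^2\lesssim T^2E\lesssim E/w.\tag{9}$$
Let $\bar y$ be the mean of $y^0,\dots,y^T$, so that $\|y^t-\bar y\|\le\ell$. Expand each $G_t$ around $\bar y$. The linear terms cancel in the sum, and the Lipschitz Hessian gives
$$\Big\|\nabla g(\bar y)-\frac1{T+1}\sum_{t=0}^TG_t\Big\|\le\frac{\ell^2}2.$$
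By (4), $\sum_{t=0}^TG_t=-m_T-\gamma\sum_{t<T}m_t$. Thus (7) yields
$$\mu\|\bar y\|\le\|\nabla g(\bar y)\|\lesssim\sqrt{aD/T}+\ell^2.$$
Since $e\le\ell+\|\bar y\|$, we conclude that
$$e^2\lesssim\ell^2+\frac{aD}{\mu^2T}+\frac{\ell^4}{\mu^2}\lesssim\frac D\nu\Big(1+\frac E{\mu^2w}\Big).$$
Here we used $\nu\le\mu^2T/a$ and bounded $\ell^4$ by the product of the two estimates in (9). ∎

## C Proofs of Proposition 2 and Theorem 1

Let $E_k,D_k,e_k$ be the quantities of Proposition 1 at $(x_k,y_k)$. Put
$$s_k=\|x_{k+1}-x_k\|,\qquad \xi_k=\|\widehat\nabla(x_k,y_{k+1})-\nabla\Phi(x_k)\|,$$
$$\omega_k=\Big(1+\frac{E_k}{\mu^2w}\Big)^{-1},\qquad J_k=\mu^{-2}\omega_kD_k.$$

**Proof of Proposition 2.** Item 2 of Proposition 1 gives
$$J_k\gtrsim\beta_\star(\mu^{-2}\omega_ke_k)^2.\tag{10}$$
Since $\omega_kE_k=\mu^2w(1-\omega_k)$, item 1 gives
$$J_k\gtrsim rw=\beta_\star\mu^{-2}\qquad\text{whenever }\omega_k<\tfrac12.\tag{11}$$
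Use (10) when $\omega_k\ge\frac12$ and (11) otherwise. By Lemma 1, in both cases
$$J_k\gtrsim\beta_\star\mu^{-4}\min\{e_k,\mu\}^2\gtrsim\beta_\star\xi_k^2.\tag{12}$$

Next, $\nabla_xE(x,y)=\nabla_xg(x,y)-\nabla_xg(x,y^*(x))$ has norm at most $\frac12\|y-y^*(x)\|$. Integrating from $x_k$ to $x_{k+1}$ with $y=y_{k+1}$ gives
$$E_{k+1}\le E_k-D_k+\tfrac12e_ks_k+\tfrac\kappa4s_k^2.$$
The function $\Psi$ is concave, with $\Psi'(E_k)=\mu^{-2}\omega_k$. Also, $\mu^{-3}\le1/\beta_\star$. So (10) and Young's inequality give
$$\Psi(E_{k+1})-\Psi(E_k)\le-J_k+\tfrac12\mu^{-2}\omega_ke_ks_k+\mu^{-3}s_k^2\le-\tfrac12J_k+\frac C{\beta_\star}s_k^2.\tag{13}$$
This inequality holds however $x_{k+1}$ is chosen.

Comparing $x_{k+1}$ with $x_k$ in the proximal subproblem, and using the smoothness of $\Phi$, gives
$$F(x_{k+1})\le F(x_k)-\Big(\frac1{2\beta}-\frac1{\beta_\star}\Big)s_k^2+\xi_ks_k.\tag{14}$$
Add (13) and (14), apply (12), and use Young's inequality on $\xi_ks_k$. The change in $H$ is at most
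$$-\Big(\frac1{2\beta}-\frac C{\beta_\star}\Big)s_k^2-c\beta_\star\xi_k^2.$$
The claim follows when $c_0$ is small enough. ∎

**Proof of Theorem 1.** Optimality in the proximal step gives
$$\beta^{-1}(x_k-x_{k+1})+\nabla\Phi(x_{k+1})-\widehat\nabla(x_k,y_{k+1})\in\partial F(x_{k+1}).$$
Since $2\mu^{-3}\le1/\beta$, it follows that
$$\operatorname{dist}(0,\partial F(x_{k+1}))^2\le\Big(\frac{2s_k}\beta+\xi_k\Big)^2\le\frac{32}\beta\Big(\frac{s_k^2}{4\beta}+\beta\xi_k^2\Big).\tag{15}$$
By Proposition 2, the sum of the right-hand sides is at most $\frac{32}\beta(F(x_0)-\inf F+\Psi(E_0))$.

To bound $\Psi(E_0)$, we show that $\mu\le w\le2\mu^{2/3}$. The lower bound is immediate, and equality holds in it unless $r=Tb<\mu T/a$. In that case $T^{-3}\le ab<\mu$, so $w\le\mu+T^{-2}\le2\mu^{2/3}$. With $R=\|y_0-y^*(x_0)\|$, we obtain
$$\Psi(E_0)\le2\mu^{2/3}\ln(1+\mu^{-3}R^2)\lesssim\ln(2+R).$$
This proves (2).

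The iterates are bounded because $F(x_k)\le H(x_0,y_0)$. Also, $s_k\to0$ and $\xi_k\to0$. Suppose that $x_{k_j}\to x^*$. Comparing $x_{k_j}$ with $x^*$ in its proximal subproblem gives $\limsup_jh(x_{k_j})\le h(x^*)$. By lower semicontinuity, $F(x_{k_j})\to F(x^*)$. Now (15) and the closedness of the limiting subdifferential give $0\in\partial F(x^*)$. ∎

## D Auxiliary Lemma for Proving Theorem 2

Let $P(\lambda)$ be the output of the inner loop on $\frac\lambda2y^2$, started at $y^0=1$. By Proposition 1,
$$1-P(\lambda)^2\gtrsim r>0\qquad\text{for }\lambda\in[\mu,\tfrac12].\tag{16}$$
Fix $\lambda\in[2\mu,\frac14]$ and a root of unity $\zeta\ne1$. Put $\lambda_1=2\mu$, $\lambda_2=\lambda$, $P_i=P(\lambda_i)$, and
$$\phi_i=\frac{1-P_i}{1-P_i\bar\zeta},\qquad\Gamma=\begin{cases}\phi_1+\phi_2,&\zeta=-1,\\ \big||\phi_1|-|\phi_2|\big|,&\zeta\ne-1.\end{cases}$$

**Lemma 2.** *Suppose that $\Gamma>0$. If $\zeta\ne-1$, suppose also that $(1+P_1P_2)\operatorname{Re}\zeta\ne P_1+P_2$. There is an absolute constant $C$ such that, whenever*
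$$\beta\ge C\mu^2\lambda|\zeta-1|/\Gamma,$$
*some admissible instance with $d=2$, $p=5$ and convex $h$ has a periodic trajectory on which $\operatorname{dist}(0,\partial F(x_k))$ is a positive constant.*

**Proof.** *The instance.* Identify $\mathbb R^2$ with $\mathbb C$. Let $x\in\mathbb C$ and $y=(z_1,z_2,z_3)\in\mathbb C^2\times\mathbb R$. Fix a smooth cutoff $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For a parameter $q\in\mathbb C$, define
$$g(x,y)=\frac{\lambda_1}2|z_1|^2+\frac{\lambda_2}2|z_2|^2+\mu z_3^2-\frac18\operatorname{Re}\big(\bar x(z_1+z_2)\big)+\chi\Big(\frac{\|y\|^2}{\mu^2}\Big)z_3\operatorname{Re}(qz_1\bar z_2).$$
Let $f=z_3$, and let $h$ be the indicator of the closed unit disc.

The quadratic part of $g$ is $2\mu$-strongly convex in $y$, and its full Hessian has norm at most $\frac14+\frac{\sqrt2}8<0.43$. The last term has second derivative $\mathcal O(|q|\mu)$ and third derivative $\mathcal O(|q|)$. Hence Assumptions 1 and 2 hold for $|q|\le q_0$, where $q_0$ is absolute. Moreover $|\Phi|\le\mu$, because $\|y^*(x)\|\ge\mu$ forces the third coordinate of $y^*(x)$ to vanish.

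*Linearization.* The problem is invariant under $(x,y)\mapsto(\zeta x,\mathcal Ry)$, where $\mathcal Ry=(\zeta z_1,\zeta z_2,z_3)$. It therefore suffices to find a small $\delta>0$ and a vector $Y$ such that
$$y^T(\delta,\delta\mathcal R^{-1}Y)=\delta Y,\qquad\delta-\beta\widehat\nabla(\delta,\delta Y)=\zeta\delta.\tag{17}$$
Indeed, $x_k=\zeta^k\delta$ and $y_k=\delta\mathcal R^{k-1}Y$ is then a periodic trajectory.

At the origin, the linearization of the inner loop is
$$z_i\mapsto P_iz_i+(1-P_i)\frac x{8\lambda_i}\quad(i=1,2),\qquad z_3\mapsto P_1z_3.$$
Expanding the inverse Hessian to first order gives
$$v(x,y)=\frac1{2\mu}\Big(-\frac{\bar qz_2}{\lambda_1},-\frac{qz_1}{\lambda_2},1\Big)+\mathcal O(\|y\|^2),$$
$$\widehat\nabla(x,y)=-\frac1{16\mu}\Big(\frac{qz_1}{\lambda_2}+\frac{\bar qz_2}{\lambda_1}\Big)+\mathcal O(\|y\|^2).\tag{18}$$
The remainders here and below may depend on the parameters of the instance and the algorithm.

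After division by $\delta$, the equations (17) extend smoothly to $\delta=0$. There, the first is an invertible linear system, independent of $q$, with solution $Y=(\frac{\phi_1}{8\lambda_1},\frac{\phi_2}{8\lambda_2},0)$. The second then becomes
$$q\phi_1+\bar q\phi_2=256\mu^2\lambda(\zeta-1)/\beta.\tag{19}$$

*Solving (17).* If $\zeta\ne-1$, the left side of (19) is a real-linear map of $q$ with smallest singular value $\Gamma$. If $\zeta=-1$, restrict $q$ and $Y$ to real values. The equations are then real, and the left side of (19) is $\Gamma q$.

In both cases, (19) has a unique solution $q^0\ne0$, and $|q^0|\le q_0/2$ when $C$ is large enough. The Jacobian with respect to $(Y,q)$ is block triangular with invertible diagonal blocks. By the implicit function theorem, (17) has a solution for every small $\delta>0$, with $q\to q^0$ as $\delta\to0$. For small $\delta$, the instance is admissible and the orbit lies inside the disc.

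*The orbit is not critical.* Evaluating (18) at $y^*(\delta)=(\frac\delta{8\lambda_1},\frac\delta{8\lambda_2},0)+\mathcal O(\delta^2)$ gives
$$\nabla\Phi(\delta)=-\frac{\operatorname{Re}q^0}{128\mu^2\lambda}\,\delta+\mathcal O(\delta^2).$$
By symmetry, it remains to check that $\operatorname{Re}q^0\ne0$. This is clear for $\zeta=-1$. Otherwise, use the identity
$$\phi_1-\phi_2=\frac{(P_2-P_1)(\zeta-1)}{\zeta-P_1-P_2+P_1P_2\bar\zeta}.$$
If $q^0$ were purely imaginary, (19) would force this denominator to be purely imaginary. The hypothesis on $\zeta$ excludes that. ∎

## E Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** We first choose $\lambda$ and $\zeta$ in Lemma 2 so that
$$\lambda|\zeta-1|/\Gamma\lesssim\nu.\tag{20}$$
Fix a sufficiently small absolute constant $c_1>0$.

*(Case I: lag.) Suppose that $\mu T/a\le c_1$.* Let
$$W=\sum_{t=0}^{T-1}\sum_{j=0}^{t+1}\eta^j\le T\min\{T+1,1/\gamma\}\le3T/a.$$
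On the quadratic $\frac\lambda2y^2$, equation (4) gives
$$y^t-y^{t+1}=\lambda\Big(y^t+\sum_{j=0}^t\eta^{t-j+1}y^j\Big).$$
If $\lambda W\le\frac12$, induction shows that all $y^t$ lie in $[\frac12,1]$. Therefore $\lambda W/2\le1-P(\lambda)\le\lambda W$.

Take $\lambda=16\mu$. For small $c_1$, we have $\lambda\le\frac14$ and $\lambda W\le\frac12$. Choose a root of unity with $6\mu W\le|\zeta-1|\le8\mu W$, avoiding the one value of $\operatorname{Re}\zeta$ excluded in Lemma 2. Since
$$|\phi_i|^{-2}=1+\frac{P_i|\zeta-1|^2}{(1-P_i)^2},$$
we have $|\phi_1|\le\frac12$ and $|\phi_2|\ge\frac1{\sqrt2}$. Thus $\Gamma\ge\frac15$, and the left side of (20) is $\lesssim\mu^2T/a$.

*(Case II: resonance.) Suppose that $Tb\le c_1$.* Let $\theta$ be the smallest odd multiple of $\pi/T$ that is at least $3\sqrt\mu$. Then $\theta\le3\sqrt\mu+2\pi/T\le1$. Put
$$\lambda=\sin^2\theta+\frac{\gamma^2}{(1+\eta)^2}\cos^2\theta,\qquad\varrho=\frac{2\eta}{1+\eta}\cos\theta.$$
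Since $\gamma\le c_1/T$, we have $2\mu\le\lambda\lesssim\mu+T^{-2}\le c_1$. In particular, $\lambda\le\frac14$.

For $t\ge1$, the iterates on $\frac\lambda2y^2$ satisfy
$$y^{t+1}=(1-\lambda)\big((1+\eta)y^t-\eta y^{t-1}\big)=2\varrho\cos\theta\;y^t-\varrho^2y^{t-1}.$$
The characteristic roots are $\varrho e^{\pm i\theta}$, and $T\theta$ is an odd multiple of $\pi$. Hence $P(\lambda)=-\varrho^T$, and
$$1+P(\lambda)\le T(1-\varrho)\le T(\gamma+\theta^2/2)\lesssim Tb.$$
Take $\zeta=-1$. Then $\Gamma\ge\phi_2\gtrsim1/(Tb)$, and the left side of (20) is $\lesssim(\mu+T^{-2})Tb$.

*(Case III: curvature.) Suppose that neither condition holds.* Then $r\ge c_1$. Take $\lambda=2\mu$ and $\zeta=-1$. By (16), $\Gamma\ge(1-P_1^2)/4\gtrsim1$. The left side of (20) is $\lesssim\mu\lesssim\mu r\le\nu$.

These cases establish (20), as follows.

- If both I and II apply, use the smaller of the two bounds.
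- If only I applies, then $\nu=\mu^2T/a$.
- If only II applies, then $c_1<\mu T/a\le\mu T^2$ and $r=Tb$. Hence $(\mu+T^{-2})Tb\lesssim\mu r\le\nu$.

By Lemma 2, there is an absolute $C_0$ such that $\beta_1=C_0\beta_\star$ admits a periodic trajectory with $\operatorname{dist}(0,\partial F(x_k))=\epsilon_1>0$. For $\beta_1\le\beta\le4$, multiply $f$ by $\beta_1/\beta$. The trajectory is unchanged, and the distance is at least $\epsilon_1\beta_1/4$.

For $\beta\ge4$, take $g=\frac\mu2y^2$ and $y_0=0$. Let $f=x^2/4$ on $[-2,2]$, extended affinely, and let $h$ be the indicator of $[-1,1]$. From $x_0=1$, the iterates alternate between $1$ and $-1$, where the distance is $\frac12$. Item 1 follows for any positive $\epsilon_0<\min\{\frac12,\epsilon_1\beta_1/4\}$.

For item 2, keep this $g$ and $y_0$. Let $f=2\epsilon x$, let $h$ be the indicator of $[0,\frac1{2\epsilon}]$, and start at $x_0=\frac1{2\epsilon}$. The only $\epsilon$-critical point is $0$, and each step has length at most $2\beta\epsilon$. ∎

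Cases I and II also give $1-P(\lambda)^2\lesssim\mu T/a$ and $1-P(\lambda)^2\lesssim Tb$, respectively. So item 1 of Proposition 1 is sharp.

**Proof of Corollary 1.** Theorem 1 with $\beta=c_0\beta_\star$ gives $N(\epsilon)\lesssim T/(\beta_\star\epsilon^2)$. By Theorem 2, stepsizes $\beta\ge C_0\beta_\star$ fail, and smaller ones need at least $T/(4C_0\beta_\star\epsilon^2)$ inner steps. This proves the first claim.

For $T\ge\sqrt\kappa$, the bracket in (1) has order $\kappa^3T+\kappa^4\gamma+\kappa^3/(\gamma+\kappa^{-1})$, which increases with $T$. For $T\le\sqrt\kappa$, it has order
$$\kappa^4\gamma+\kappa^4/T+\kappa^2\min\{T^4,T^2/\gamma\}.$$
The last two terms are equal at $T=\max\{\kappa^{2/5},(\gamma\kappa^2)^{1/3}\}$. Capping this value at $\sqrt\kappa$ gives the table. ∎

## F Proof of Theorem 3

In the notation of Appendix B, let $D^{(t)}=g(y^0)-g(y^t)\ge0$ and $\bar D=\frac1T\sum_{t=1}^TD^{(t)}$. Some integer $n\in[T/2,T]$ satisfies $D^{(n)}\le2\bar D$.

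By (5), $\|m_t\|^2\le2D^{(t)}$ for $t\ge1$. By (7), $\|m_0\|^2\lesssim D^{(n)}$. Hence $\sum_{t\le n}\|m_t\|^2\lesssim T\bar D$. Applying (8) with horizon $n$ gives
$$T(E-2\bar D)\lesssim T\bar D+\sqrt{aTE\bar D/\mu}.$$
Therefore $\bar D\gtrsim\tilde rE$, where $\tilde r=\min\{1,\mu T/a\}$.

Every possible output satisfies $e^2\le2E/\mu$. So both items of Proposition 1 hold for every outcome, with $(D,r,\nu,w)$ replaced by $(\bar D,\tilde r,\mu\tilde r,\mu)$.

Repeat Appendix C with these values. The only change is an additional term $\mu^{-2}\omega_k(\bar D_k-D_k)$ in (13). Since $\omega_k$ is determined before the loop length is drawn, this term has conditional mean zero. Taking expectations proves the claim. ∎

## G Proof of Theorem 4

We first show that
$$0\le Q\le1\quad\text{and}\quad1-Q(\lambda)\asymp\min\{1,T^2\lambda\}\qquad\text{on }[0,\tfrac12].\tag{21}$$
Put $n=T+1$ and $\lambda=\sin^2\theta$, with $0\le\theta\le\pi/4$. If $n\theta\le2$, then
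$$1-Q=\frac2{n^2}\sum_{i,j=1}^n\sin^2((i-j)\theta)\asymp n^2\theta^2.$$
If $n\theta>2$, then $Q\le(n\sin\theta)^{-2}\le\frac13$. This proves (21).

Use the notation of Appendix C, and put
$$\sigma=\min\{1,\mu T^2\},\quad v_k^*=v(x_k,y^*(x_k)),\quad\hat v_k=v(x_k,y_{k+1}),\quad\delta_k=\|v_{k+1}-v_k^*\|.$$
Before projection, the update (3) differs from $v_k^*$ by
$$Q(A_k)(v_k-v_k^*)+(I-Q(A_k))(\hat v_k-v_k^*).$$
Projection does not increase this distance. Moreover,
$$\|A_k(\hat v_k-v_k^*)\|=\|\nabla_yf(x_k,y_{k+1})-A_kv_k^*\|\le2e_k/\mu.$$
On $[\mu,\frac12]$, (21) gives $Q\le1-c\sigma$ and $(1-Q(\lambda))/\lambda^2\lesssim\sigma\mu^{-2}$. Convexity of the square, applied in an eigenbasis of $A_k$, therefore yields
$$\delta_k^2\le(1-c\sigma)\|v_k-v_k^*\|^2+C\sigma\mu^{-4}e_k^2.$$

By Lemma 1, $\|v_{k+1}-v_{k+1}^*\|\le\delta_k+2\mu^{-3}s_k$. Put $V_k=\beta_\star\sigma^{-1}\|v_k-v_k^*\|^2$. Using Young's inequality, $\beta_\star\le\sigma\mu^3$ and $r\le\sigma$, we obtain
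$$V_{k+1}\le V_k-c\beta_\star\delta_k^2+C\beta_\star\mu^{-4}e_k^2+Cs_k^2/\beta_\star,\qquad 0\le V_k\le4w.\tag{22}$$

All sums below run over $0\le k<K$. Let $Z=w+\Psi(E_0)+\sum s_k^2/\beta_\star$. Since $\Psi\ge0$, inequality (13) gives
$$\sum J_k\lesssim Z,\qquad\sum|\Psi(E_{k+1})-\Psi(E_k)|\lesssim Z.$$
As $\omega_k=\exp(-\Psi(E_k)/w)$, it follows that $w\sum|\omega_{k+1}^2-\omega_k^2|\lesssim Z$.

Multiply the recursion (22) by $\omega_k^2$, sum by parts, and apply (10). This gives $\beta_\star\sum\omega_k^2\delta_k^2\lesssim Z$. When $\omega_k<\frac12$, (11) gives $\beta_\star\delta_k^2\le4\beta_\star\mu^{-2}\lesssim J_k$. Together, these imply $\beta_\star\sum\delta_k^2\lesssim Z$.

By Lemma 1, the error $\tilde\xi_k$ of the new gradient estimate is at most $3\mu^{-2}\min\{e_k,\mu\}+\delta_k/2$. With (12), this yields $\beta_\star\sum\tilde\xi_k^2\lesssim Z$.

Inequalities (14) and (15) hold with $\tilde\xi_k$ in place of $\xi_k$. Summing (14) gives
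$$\frac1{2\beta}\sum s_k^2\le F(x_0)-\inf F+CZ.$$
For $\beta\le c\beta_\star$, the term $\sum s_k^2/\beta_\star$ in $Z$ is absorbed by the left side. Hence
$$\sum\big(s_k^2/\beta+\beta\tilde\xi_k^2\big)\lesssim F(x_0)-\inf F+w+\Psi(E_0).$$
Now (15), with the bounds on $w$ and $\Psi(E_0)$ from Appendix C, proves (2). ∎
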